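\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dq}{\textsf{DualQuery}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\title{The Curator's Share: Lower Bounds for Private Query Release\\ with a Non-Private Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\dq{} and its successors divide private query release between a trusted curator and a solver that sees only differentially private messages. The solver absorbs the work that is exponential in the dimension, but the curator's time stays linear in the number $k$ of queries. We prove lower bounds on the curator in every algorithm of this shape, allowing an unbounded solver and any number of rounds. They apply to error $\alpha$ on $n\ge 25/\alpha^2$ records, with $\delta\le 1/(100n)$.

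A curator that treats the queries as black boxes must evaluate them $\Omega(k/\alpha^2)$ times, provided that $\alpha\le1/20$ and the universe size exceeds a fixed polynomial in $n$, $k$, $e^\eps$ and the communication. For large $k$, a variant of \dq{} matches this up to a logarithm. For explicit queries, we show that an efficient curator yields short nondeterministic certificates that a random sample is representative. Hence no polynomial-time curator handles all marginals, unless random $K$-SAT has short refutations at a polynomial density independent of $K$. If sparse parities are hard to refute nondeterministically, the curator for $w$-way marginals on $d$ attributes needs time $d^{\Omega(w)}$ at error $3^{-w}/8$.
\end{abstract}

\section{Introduction}

Differential privacy allows a modest database to answer a huge number of statistical queries. A number of records polynomial in the dimension $d$ and in $\log k$ is enough for any $k$ of them \cite{BLR13,HR10}. The general algorithms are slow for two separate reasons: they go through all $2^d$ possible records, and they go through all $k$ queries.

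With \dq{}, Gaboardi, Gallego Arias, Hsu, Roth and Wu \cite{GGHRW14} gave a practical way around the first cost. The party holding the data, whom we call the \emph{curator}, privately samples some queries. A \emph{solver} then searches for a record that satisfies many of them. Since the solver's input is already private, any optimization software will do. The projection mechanism \cite{NTZ13,DNT14} and several later algorithms \cite{VTBSW20,ABK21} divide their work in the same way.

All of these algorithms leave the second cost with the curator, and it is substantial. The Netflix data has nearly $10^{12}$ three-way marginals, of which the accuracy experiments in \cite{GGHRW14} use $500{,}000$. In the highest-dimensional experiment there, evaluating the queries takes hours, while everything else takes about thirty minutes. It is natural to ask whether the solver could take over this search too. Sometimes it can: on a small universe, the curator can send a noisy histogram and never look at a query.

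We show that in high dimensions, the linear dependence on $k$ belongs to this division of labor itself. In our model, the solver has unlimited computing power and may talk to the curator for any number of rounds. We ask only that their conversation be $(\eps,\delta)$-differentially private and that the solver end up with answers of error $\alpha$. Our lower bounds assume $n\ge25/\alpha^2$ records and $\delta\le1/(100n)$.

Our first result is unconditional, and concerns curators that, like \dq{}, access the queries by evaluating them. Such a curator must make at least $k/(100\alpha^2)$ evaluations, even though the solver knows every query in full (Theorem~\ref{thm:bb}). This holds for $\alpha\le1/20$ whenever $n$, $k$, $e^\eps$ and the length of the conversation are at most $2^{cd}$, for a small constant $c$. In the other direction, \dq{} can be implemented with $O(k\log(k/\delta)/\alpha^2)$ evaluations once $k\ge n^4$ (Theorem~\ref{thm:lazy}).

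Our second result allows the curator to exploit the structure of the queries in any way. We turn any curator of size $t$ with $\eps=O(1)$ into a nondeterministic circuit of size $\mathrm{poly}(t)$. The circuit certifies that a random sample of $O(n^2)$ records agrees with its distribution on \emph{every} query (Theorem~\ref{thm:cert}). Neither the solver's running time nor $k$ enters its size. For the two query classes studied in \cite{GGHRW14}, this has the following consequences.
\begin{itemize}
\item A curator for all marginals with running time $\mathrm{poly}(d,1/\alpha)$ would give polynomial-size refutations of random $K$-SAT on $N$ variables and $N^{O(1)}$ clauses, with an exponent independent of $K$. The best certificates we know of need $N^{K/2-O(1)}$ clauses.
\item Suppose that certifying the absence of a biased $w$-wise parity in a random matrix needs nondeterministic size $d^{\Omega(w)}$. Then the curator needs time $d^{\Omega(w)}=k^{\Omega(1)}$, both for $w$-wise parities at error $1/16$ and for $w$-way marginals at error $3^{-w}/8$.
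\end{itemize}

Both results start from one observation. A private conversation looks about the same whether the records come from a distribution or from a random population of polynomial size. For black-box queries, we use this to move the data to places where the solver's knowledge of the queries is wrong. For explicit queries, we note that the similarity can be \emph{proved} by exhibiting many executions of the curator, and that accuracy rules it out for an unrepresentative population.

\subsection*{Related work}

The closest work is that of Neel, Roth and Wu \cite{NRW19}. They remark that confining the solver to private inputs restricts the design of algorithms, and point to the running time of \dq{} as an instance. They release all marginals in oracle-polynomial time by calling an oracle on the sensitive data itself. They also prove a barrier for a particular family of learners, the perturbed empirical risk minimizers. Under our hypothesis on random $K$-SAT, their departure from the design of \dq{} was necessary. We are not aware of an earlier lower bound, growing with $k$, on a curator assisted by an unbounded solver.

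The cryptographic hardness results for query release \cite{DNRRV09,UV11,Ullman13,KMUZ16} require the whole computation of the answers to be efficient, so they do not apply here. Kowalczyk, Malkin, Ullman and Zhandry \cite{KMUZ16} stress this point: in time $\mathrm{poly}(n,k)$ one can always publish a summary that is accurate but slow to decode \cite{NTZ13}. Our bounds address whether such a summary can be produced in much less time than $k$, even interactively. Other lower bounds concern the number of privatized gradients \cite{MN25} or database entries \cite{BFGM24} that an algorithm reads. Fast-MWEM \cite{HCL26} selects queries in time sublinear in $k$, using an index on their $2^d$-bit truth tables. An index of that size is outside the range of our black-box theorem.

We borrow several ideas. The principle that private algorithms behave alike on independent samples is due to Cummings et al.\ \cite{CLNRW16}; see also \cite{NRW19,BGH23}. Revealing records one at a time to control a posterior follows Rogers et al.\ \cite{RRST16}. Our sampling lemma is a lower-tail bound in the style of Janson \cite{Janson90}, proved by Hoeffding's averaging argument \cite{Hoeffding63}. The black-box proof is related to the impossibility of short single-server private information retrieval \cite{CGKS98} and to random oracles with auxiliary input \cite{Unruh07}. It ends with a standard bandit argument \cite{MT04}. The certificates use transcripts as advice, as Abadi, Feigenbaum and Kilian \cite{AFK89} did for instance hiding, together with the set-size test of Goldwasser and Sipser \cite{GS86}. The use of random $K$-SAT with large $K$ follows Daniely and Shalev-Shwartz \cite{DS16}.

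\section{Differential privacy background}

Records belong to $\cX=\{0,1\}^d$, and a database is a tuple $D\in\cX^n$. Two databases are \emph{neighbors} if they differ in at most one position.

\begin{definition}[\cite{DMNS06}]
A randomized map $M$ on $\cX^n$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[M(D)\in B]\le e^\eps\Pr[M(D')\in B]+\delta$ for all events $B$ and all neighbors $D,D'$.
\end{definition}

A \emph{query} is a function $q\colon\cX\to\{0,1\}$, and a \emph{workload} $\cQ$ is a list of $k$ queries. We write $q(D)$ for the average of $q$ over a tuple $D$, and $q(\mu)$ for its mean under a distribution $\mu$. All of our lower bounds assume
\begin{equation}\label{eq:standing}
n\ge 25/\alpha^2\qquad\text{and}\qquad \delta\le 1/(100n).
\end{equation}
An average of $n$ bits, sampled with or without replacement, has variance at most $1/(4n)$. By Chebyshev's inequality and the first condition, it is within $\alpha$ of its mean with probability at least $0.99$. Some condition like the second is needed, since publishing $O(\log k/\alpha^2)$ random records is accurate and has $\delta=O(\log k/(\alpha^2n))$.

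\section{The curator and the solver}

\subsection*{Protocol definition}

\begin{definition}
A \emph{protocol} for $\cQ$ is run by a curator, who holds $D\in\cX^n$, and a solver, who holds no data. Each has its own random coins. They exchange $L\ge1$ bits, with the speaker of each bit fixed in advance, producing a \emph{transcript} $\tau\in\{0,1\}^L$. The solver then outputs answers $(a_q)_{q\in\cQ}$.

The protocol is \emph{$(\eps,\delta)$-private} if the map $D\mapsto\tau$ is $(\eps,\delta)$-differentially private. It is \emph{$\alpha$-accurate} if for every $D$, with probability at least $0.99$, all $q\in\cQ$ have $|a_q-q(D)|\le\alpha$.
\end{definition}

We do not charge for the solver's computation or for its output, and we do not require synthetic data. A curator that produces a summary of its own can send it as the last message. Privacy is required only against the prescribed solver. We take both strategies to be defined on all histories.

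Let $\sigma$ be a string of at most $L$ bits. Write $c_\sigma(D)$ for the probability that the curator sends its bits of $\sigma$ when it is fed the solver's bits of $\sigma$. Define $S(\sigma)$ in the same way for the solver. Since their coins are independent,
\begin{equation}\label{eq:factor}
\Pr[\text{the transcript begins with }\sigma]=S(\sigma)\,c_\sigma(D).
\end{equation}
For the same reason, the law of the answers given $\tau$ does not depend on the curator's input.

\subsection*{\dq{} as a protocol}

Add the negation of each query to the workload, and set
\[
T=\lceil16\ln(2k)/\alpha^2\rceil,\qquad \eta=\alpha/4,\qquad s=\Theta\big((d+\log T)/\alpha^2\big).
\]
In round $r=1,\dots,T$, the curator sends $s$ independent queries from the distribution
\begin{equation}\label{eq:mw}
Q^r(q)\ \propto\ \exp\Big(\eta\sum_{i<r}\big(q(D)-q(x^i)\big)\Big).
\end{equation}
The solver returns a record $x^r$ satisfying as many of them as possible. The answers are read from the database $(x^1,\dots,x^T)$.

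\begin{theorem}[\cite{GGHRW14}]\label{thm:dq}
With probability at least $0.995$, \dq{} has error at most $\alpha$. For $\eps\le1$ and $\delta\le1/2$, it is $(\eps,\delta)$-private once $n\ge n_0(\eps,\delta):=C_0\,\eta T\sqrt{sT\log(1/\delta)}/\eps$, where $C_0$ is a large absolute constant.
\end{theorem}

The proof in \cite{GGHRW14} composes over all the sampled queries, so it covers the whole transcript.

\subsection*{Sampling from a population}

We will compare the curator's factor in \eqref{eq:factor} under two ways of drawing its input. Let $\mu$ be a distribution with finite support $Z$. A \emph{population} is a tuple $P$ of $m\ge n$ elements. Throughout, $I$ is a uniformly random tuple of $n$ distinct indices in $[m]$, and $P_I$ is the corresponding sample. For a function $f$ of $n$ elements, put
\[
\bar f=\E_{z\sim\mu^n}f(z),\qquad f[P]=\E_I f(P_I).
\]
These two averages can be far apart if $f$ singles out particular elements. The next definition isolates that case.

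\begin{definition}
Fix $\kappa\ge1$ and $c\colon Z^n\to[0,1]$. Let $c^{(i)}(z)$ be the mean of $c$ under $\mu^n$ given the first $i$ coordinates of $z$, so that $c^{(0)}=\bar c$ and $c^{(n)}=c$. We say that $c$ \emph{exposes $z$ at position $i$} if $c^{(i)}(z)>\kappa\,c^{(i-1)}(z)$. It \emph{exposes $z$} if it does so at some position.
\end{definition}

\begin{lemma}\label{lem:sampling}
Let $0\le h\le c$, and suppose that $h(z)=0$ whenever $c$ exposes $z$. Let $R\ge1$ be an integer, $m\ge R\lceil\kappa n^2\rceil$ and $\zeta>0$. Then
\[
\Pr_{P\sim\mu^m}\big[\,h[P]<\bar h-\zeta\bar c\,\big]\le e^{-\zeta^2R/6}.
\]
\end{lemma}

\begin{proof}
We may assume $\bar c>0$. Put $g=h/\bar c$. Let $r_i=c^{(i)}/c^{(i-1)}$ when this ratio is defined and at most $\kappa$, and let $r_i=0$ otherwise. Then $g\le r_1\cdots r_n$. Each $r_i$ depends only on $z_1,\dots,z_i$, is at most $\kappa$, and has mean at most $1$ over $z_i$.

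Fix $A\subseteq[n]$ and remove the factors in the order $i=n,\dots,1$. If $i\in A$, bound $r_i$ by $\kappa$; otherwise, average over $z_i$. This gives
\[
\E[\,g(z)\mid z_A\,]\le\kappa^{|A|}.
\]

Next consider a population $P'$ of size $m_0=\lceil\kappa n^2\rceil$, and let $V=g[P']$. Let $I,I'$ be independent index tuples, and write $I\cap I'$ for the set of their common indices. Conditioning on $P'_I$ and using $\bar g\le1$,
\[
\E V^2=\E\big[g(P'_I)\,g(P'_{I'})\big]\le\E\,\kappa^{|I\cap I'|}
\le\sum_{j=0}^n\binom nj\Big(\frac{n}{m_0}\Big)^j\kappa^j\le e.
\]
Here we used that $j$ given indices all lie in $I'$ with probability at most $(n/m_0)^j$. Since $V\ge0$ has mean $\bar g$, for every $\lambda>0$ we get
\[
\E e^{-\lambda V}\le1-\lambda\bar g+e\lambda^2/2\le\exp(-\lambda\bar g+e\lambda^2/2).
\]

Finally, permute $P$ and cut $R$ disjoint blocks of size $m_0$ from it. For each permutation, the blocks give independent copies $V_1,\dots,V_R$ of $V$. The average of $\sum_jV_j$ over all permutations is $R\,g[P]$. By Jensen's inequality, $\E e^{-\lambda Rg[P]}\le(\E e^{-\lambda V})^R$. Markov's inequality with $\lambda=\zeta/e$ now gives $\Pr[g[P]<\bar g-\zeta]\le e^{-\zeta^2R/(2e)}$.
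\end{proof}

\section{Black-box query release}

In a \emph{black-box protocol}, one curator serves all workloads $(q_1,\dots,q_k)$. It may \emph{evaluate} $q_j(x)$ for any $j\in[k]$ and any $x\in\cX$, whether or not $x$ is in the database. These evaluations are adaptive and hidden from the solver. There are at most $t$ of them on any history, and the curator's other computation is free. The solver is given the entire workload. Privacy and accuracy must hold for every workload.

Without a solver, it takes $\Omega(k/\alpha^2)$ evaluations to find one query of bias about $\alpha$ among $k$ unbiased ones. We will reduce to that situation by changing the queries on the curator's records without telling the solver. The difficulty is that the solver's messages can depend on every value of every query, and the curator can check them against its own hidden evaluations.

\subsection*{Four runs of the protocol}

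Write a record as $(u,y)$, with a \emph{name} $u\in U=\{0,1\}^{d-1}$ and a label $y\in\{0,1\}$. A \emph{table} $F\colon U\to\{0,1\}^k$ defines the workload
\[
q_j(u,y)=\one[F(u)_j=y].
\]
An \emph{annotated record} is a triple $(u,y,v)$ with $v\in\{0,1\}^k$. For a tuple $z$ of annotated records, let $F^z$ be the table obtained from $F$ by setting $F(u):=v$ for each $(u,y,v)$ in $z$, in order. When $z$ is used as a database, the annotations $v$ are erased.

Let $\alpha\le1/20$, and let $\mu_0$ be uniform on annotated records. For $j\in[k]$, let $\mu_j$ draw $(u,v)$ uniformly and set $y=v_j$ with probability $\frac12+5\alpha$. Set
\[
\gamma=10^{-3},\quad \kappa=\frac{3e^\eps nL}{\gamma},\quad \zeta=\frac{\gamma}{L+1},\quad
R=\Big\lceil\frac{6(L+8)}{\zeta^2}\Big\rceil,\quad m=R\lceil\kappa n^2\rceil .
\]
Then $m=O(e^\eps n^3L^4)$ and $m-n\ge\kappa$. For the next three lemmas, fix an $(\eps,\delta)$-private black-box protocol and a distribution $\mu\in\{\mu_0,\dots,\mu_k\}$, and assume
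\begin{equation}\label{eq:large}
(m^2+tm)/|U|\le\gamma.
\end{equation}

Draw independently a uniform table $F$, a population $P\sim\mu^m$, an index tuple $I$, and a fresh sample $E\sim\mu^n$. Put $G=F^P$. We consider four runs.
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
Run & Database & Curator's table & Solver's table\\ \hline
1 & $P_I$ & $G$ & $G$\\
2 & $P_I$ & $F^{P_I}$ & $G$\\
3 & $E$ & $F^E$ & $G$\\
4 & $E$ & $G^E$ & $G$\\ \hline
\end{tabular}
\end{center}
Only Run 1 is a legitimate execution, so we use the protocol's guarantees only there. Since the annotations are uniform and independent of the names, $G$ is a uniform table independent of the names in $P$.

\begin{lemma}\label{lem:outer}
With the same coins, Runs 1 and 2 have the same transcript and answers except with probability $\gamma$. The same holds for Runs 3 and 4.
\end{lemma}

\begin{proof}
The names in $P$ are distinct except with probability $m^2/|U|$; condition on this. The curator's tables in Runs 1 and 2 then differ only at the $m-n$ names outside $P_I$. Given $G$, $I$ and $P_I$, these form a uniformly random set of unused names, independent of Run 1. Each evaluation in Run 1 therefore meets them with probability at most $(m-n)/(|U|-n)\le m/|U|$. If none does, the runs agree. Now apply \eqref{eq:large}.

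The curator's tables in Runs 3 and 4 differ only at names in $P$. Run 4 depends only on $G$, $E$ and the coins, so it is independent of these names. It meets one with probability at most $tm/|U|$.
\end{proof}

\subsection*{Privacy}

We use privacy to compare Runs 2 and 3. For fixed $F$, let $c_\sigma(z)$ be the curator's factor in \eqref{eq:factor} when its database is $z$ and its table is $F^z$. This function does not depend on $P$. Say that $\sigma$ exposes $z$ if $c_\sigma$ does. Call a run \emph{exposed} if some prefix of its transcript exposes its annotated database.

\begin{lemma}\label{lem:exposed}
Run 1 is exposed with probability at most $\gamma+n\delta$.
\end{lemma}

\begin{proof}
Fix a position $i$. For a given $F$, let $H(\tau,z_{<i})$ be the set of $z_i$ for which some prefix of $\tau$ exposes $z$ at position $i$. The empty prefix exposes nothing. By Markov's inequality, each other prefix contributes $\mu$-measure at most $1/\kappa$. So $\mu(H(\tau,z_{<i}))\le L/\kappa$.

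Let $J$ be a uniform index outside $I$. Once $F$ and $P$ are fixed, so is the workload. Exchanging $I_i$ with $J$ preserves the law of $(I,J)$ and changes one record of the database. Hence privacy gives
\begin{equation}\label{eq:swap}
\Pr\big[P_{I_i}\in H(\tau,P_{I_{<i}})\big]\le e^\eps\Pr\big[P_J\in H(\tau,P_{I_{<i}})\big]+\delta .
\end{equation}

For each fixed string $\tau'\in\{0,1\}^L$, let $Y_{\tau'}$ count the indices $l$ outside $I$ with $P_l\in H(\tau',P_{I_{<i}})$. Given $F$, $I$ and $P_I$, this count is binomial, so
\[
\E\,2^{Y_{\tau'}}\le(1+L/\kappa)^{m-n}\le2^{2(m-n)L/\kappa}.
\]
By Jensen's inequality, $\E\max_{\tau'}Y_{\tau'}\le\log_2\sum_{\tau'}\E\,2^{Y_{\tau'}}\le L+2(m-n)L/\kappa$. Given $F$, $P$ and $I$, the index $J$ is independent of the transcript. So the probability on the right of \eqref{eq:swap} is at most
\[
\frac{\E\max_{\tau'}Y_{\tau'}}{m-n}\le\frac{3L}{\kappa}=\frac{\gamma}{e^\eps n}.
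\]
Summing \eqref{eq:swap} over $i$ proves the lemma.
\end{proof}

Privacy says nothing about Run 3, where a curator that notices an inconsistency might reveal its data. We deal with this by looking at the \emph{first} prefix that exposes the database. One bit earlier, Lemma~\ref{lem:sampling} still applies.

\begin{lemma}\label{lem:hybrid}
The answers in Runs 1 and 4 are within total variation distance $6\gamma+n\delta$.
\end{lemma}

\begin{proof}
Fix $F$. A bit from the solver leaves $c_\sigma$ unchanged, so a first exposure always occurs at a bit from the curator. For each $\sigma$ after which the curator speaks, define
\[
h_\sigma(z)=\sum_{b\in\{0,1\}}c_{\sigma b}(z)\,\one[\sigma b\text{ exposes $z$, and no shorter prefix of it does}].
\]
For each full transcript $\tau$, define
\[
h_\tau(z)=c_\tau(z)\,\one[\text{no prefix of $\tau$, including $\tau$, exposes }z].
\]
When the curator speaks, $c_{\sigma0}+c_{\sigma1}=c_\sigma$. So in both cases $0\le h_\sigma\le c_\sigma$, and $h_\sigma$ vanishes on the tuples that $\sigma$ exposes. By Lemma~\ref{lem:sampling} and a union bound, except with probability $2^{L+1}e^{-(L+8)}\le\gamma$ over $P$,
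\begin{equation}\label{eq:all}
h_\sigma[P]\ge\bar h_\sigma-\zeta\bar c_\sigma\qquad\text{for all of these }\sigma .
\end{equation}

Fix such a $P$. This fixes $G$, and hence the solver's factor $S$. A prefix $\sigma$ has probability $S(\sigma)c_\sigma[P]$ in Run 2 and $S(\sigma)\bar c_\sigma$ in Run 3. In particular, $\sum_\sigma S(\sigma)\bar c_\sigma=1$ over the strings of any one length.

Let $e_2$ and $e_3$ be the probabilities that Runs 2 and 3 are exposed, given $F$ and $P$. A bit from the curator leaves $S$ unchanged. Summing \eqref{eq:all} over the prefixes after which the curator speaks,
\[
e_2=\sum_\sigma S(\sigma)h_\sigma[P]\ \ge\ \sum_\sigma S(\sigma)\bar h_\sigma-L\zeta=e_3-L\zeta .
\]
Next use \eqref{eq:all} for full transcripts, together with $c_\tau[P]\ge h_\tau[P]$. The distance between the transcripts of Runs 2 and 3 is
\[
\sum_\tau S(\tau)\big(\bar c_\tau-c_\tau[P]\big)_+
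\le\sum_\tau S(\tau)\big(\bar c_\tau-\bar h_\tau+\zeta\bar c_\tau\big)=e_3+\zeta\le e_2+\gamma .
\]
Both runs use the same solver, so their answers are no farther apart.

By Lemmas~\ref{lem:outer} and~\ref{lem:exposed}, $\E e_2\le2\gamma+n\delta$. Averaging over $F$ and $P$, and paying $\gamma$ for the failure of \eqref{eq:all}, the answers in Runs 2 and 3 are within $4\gamma+n\delta$. Lemma~\ref{lem:outer} adds $2\gamma$.
\end{proof}

\subsection*{Accuracy}

In Run 4, the solver's table is independent of the data and its annotations. A biased query can therefore be found only through the curator's evaluations.

\begin{theorem}\label{thm:bb}
There is an absolute constant $C$ with the following property. Suppose that $\alpha\le1/20$, that \eqref{eq:standing} holds, and that
\[
d\ge C\big(\eps+\log(nkL/\alpha)\big).
\]
Then every $(\eps,\delta)$-private, $\alpha$-accurate black-box protocol with $L$-bit transcripts has
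\[
t\ge\frac{k}{100\,\alpha^2}.
\]
\end{theorem}

\begin{proof}
Suppose that $t<k/(100\alpha^2)$. Then \eqref{eq:large} holds if $C$ is large enough. Choose $j$ so that in Run 4 under $\mu_0$, the expected number of evaluations of $q_j$ is at most $t/k$.

We first compare Run 4 under $\mu_0$ and $\mu_j$. Condition on $G$, the coins, the names and labels in $E$, and all coordinates of its annotations except the $j$th. These have the same law in both cases. What remains is one independent bit $\one[v_j=y]$ per record, with mean $\frac12$ or $\frac12+5\alpha$. The divergence from the first Bernoulli law to the second is
\[
-\tfrac12\ln(1-100\alpha^2)\le100\alpha^2 .
\]
An evaluation of $q_j$ reveals at most one of these bits, and other evaluations reveal none. By the chain rule, the Kullback--Leibler divergence between the two runs is at most $100\alpha^2t/k<1$. By Pinsker's inequality, their answers are within distance $0.71$. Since $6\gamma+n\delta\le0.016$, Lemma~\ref{lem:hybrid} shows that the answers of Run 1 under $\mu_0$ and $\mu_j$ are within distance $0.75$.

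On the other hand, when the names in $P$ are distinct, the true value of $q_j$ in Run 1 is the average of the $n$ independent bits $\one[v_j=y]$ of $P_I$. Accuracy and \eqref{eq:standing} imply that the event $a_{q_j}>\frac12+2\alpha$ has probability at most $0.02+\gamma$ under $\mu_0$, and at least $0.98-\gamma$ under $\mu_j$. The distance thus exceeds $0.95$, a contradiction.
\end{proof}

\begin{remark}
The transcript may be far longer than $k$. For example, the solver may begin by sending a precomputed index of the workload with $2^{\Omega(d)}$ bits. The privacy parameter $\eps$ may be a small constant multiple of $d$.
\end{remark}

\subsection*{A nearly matching curator}

As written, \dq{} evaluates every query on every record. Rejection sampling avoids most of this work.

\begin{theorem}\label{thm:lazy}
Let $\eps\le1$, $\delta\le1/100$ and $n\ge n_0(\eps,\delta/2)$. There is an $(\eps,\delta)$-private, $\alpha$-accurate black-box protocol, with the solver and the transcript length of \dq{}, for which
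\[
t=O\big(k\alpha^{-2}\log(k/\delta)+k^{1/4}n^3\log(n/\delta)\big).
\]
For $k\ge n^4$, this is $O(k\alpha^{-2}\log(k/\delta))$.
\end{theorem}

\begin{proof}
Put $\xi=\alpha/32$ and $\beta=\delta/16$. The curator evaluates all queries on $O(\alpha^{-2}\log(k/\delta))$ random records. Except with probability $\beta$, the resulting estimates satisfy $|\hat q-q(D)|\le\xi$ for all $q$. It keeps these estimates secret. It also evaluates all queries on each $x^r$, at a total cost of $kT$.

In round $r$, let $\lambda=\eta(r-1)\le4\ln(2k)/\alpha$. To draw one query, the curator proposes $q$ from \eqref{eq:mw} with $\hat q$ in place of $q(D)$. It computes $q(D)$ with $n$ evaluations, and accepts with probability
\[
\min\big\{1,\ \exp\big(\lambda(q(D)-\hat q-\xi)\big)\big\}.
\]
If the estimates are good, an accepted query has exactly the law \eqref{eq:mw}, and each trial succeeds with probability at least $e^{-2\lambda\xi}\ge(2k)^{-1/4}$. After $\lceil(2k)^{1/4}\ln(sT/\beta)\rceil$ failed trials, the curator sends an arbitrary query.

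On every database, the transcript is within distance $2\beta$ of that of \dq{}. By Theorem~\ref{thm:dq}, the protocol is accurate and $(\eps,\ \delta/2+2\beta(1+e^\eps))$-private, and the second parameter is at most $\delta$. The bound on $t$ follows from $sT\le n^2$.
\end{proof}

\section{From protocols to certificates}

We now fix a workload and let the curator be tailored to it. A \emph{curator of size $t$} is a Boolean circuit with $t$ gates, counting inputs. It reads the database, a string $\omega$ of uniform random bits, and the solver's bits. It outputs the curator's bits, each of which depends only on those solver's bits that precede it. Note that $t\ge nd$. A polynomial-time curator has polynomial size.

Fix an $(\eps,\delta)$-private, $\alpha$-accurate protocol satisfying \eqref{eq:standing}, and any distribution $\mu$ on $\cX$. In this section,
\[
\kappa=2e^\eps\qquad\text{and}\qquad m\ge5000\lceil\kappa n^2\rceil .
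\]
Let $p(\tau)=S(\tau)\bar c_\tau$ be the law of the transcript when $D\sim\mu^n$. For a population $P\in\cX^m$ and a transcript with $p(\tau)>0$, define
\[
\rho_P(\tau)=c_\tau[P]/\bar c_\tau .
\]
This is the likelihood ratio between running on a sample from $P$ and on a sample from $\mu$. The solver's factor has cancelled, which is why its computing power will not matter.

\subsection*{Privacy}

Privacy keeps the ratio large for a random population. Let $h_\tau$ agree with $c_\tau$ on the tuples that $c_\tau$ does not expose, and vanish elsewhere. Call $\tau$ \emph{regular} if $p(\tau)>0$ and $\bar h_\tau\ge0.6\,\bar c_\tau$.

\begin{lemma}\label{lem:complete}
With probability at least $0.99$ over $P\sim\mu^m$,
\[
\Pr_{\tau\sim p}\big[\tau\text{ is regular and }\rho_P(\tau)\ge1/2\big]\ge0.9 .
\]
\end{lemma}

\begin{proof}
Draw $D=(x_1,\dots,x_n)\sim\mu^n$ and its transcript $\tau$. Let $p_i$ be the probability that $c_\tau$ exposes $D$ at position $i$. Let $p_i'$ be the same probability when $x_i$ is replaced by a fresh sample after $\tau$ is generated. Exchanging the two samples and applying privacy gives $p_i\le e^\eps p_i'+\delta$.

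Given $\tau$ and $x_1,\dots,x_{i-1}$, the record $x_i$ has density $c_\tau^{(i)}/c_\tau^{(i-1)}$ with respect to $\mu$. This density exceeds $\kappa$ on the event in question, so $p_i\ge\kappa p_i'$. Hence $p_i\le2\delta$, and
\[
\E_{\tau\sim p}\big[1-\bar h_\tau/\bar c_\tau\big]=\Pr[c_\tau\text{ exposes }D]\le2n\delta\le0.02 .
\]
By Markov's inequality, $\tau$ is regular with probability at least $0.95$.

For each regular $\tau$, Lemma~\ref{lem:sampling} with $\zeta=0.1$ and $R=5000$ gives $\Pr_P[\rho_P(\tau)<1/2]\le1/2000$. By Markov's inequality again, the regular transcripts with $\rho_P<1/2$ have $p$-measure above $0.05$ with probability at most $0.01$.
\end{proof}

\subsection*{Accuracy}

Accuracy makes the ratio small for every unrepresentative population.

\begin{lemma}\label{lem:sound}
If $|q(P)-q(\mu)|>4\alpha$ for some $q\in\cQ$, then $\E_{\tau\sim p}\min\{1,8\rho_P(\tau)\}\le0.18$.
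\end{lemma}

\begin{proof}
Let $b(\tau)$ be the probability, given $\tau$, that $|a_q-q(\mu)|\le2\alpha$. Accuracy and \eqref{eq:standing} give $\E_p\,b\ge0.98$. On the database $P_I$, they give $|a_q-q(P)|\le2\alpha$ with probability at least $0.98$. The two events are disjoint, so $\E_p[\rho_Pb]\le0.02$. Now use $\min\{1,8\rho_P\}\le(1-b)+8\rho_Pb$.
\end{proof}

\subsection*{The certificate}

A nondeterministic circuit accepts an input if some setting of its witness bits makes it output $1$. Such a circuit can check that $\rho_P(\tau)$ is large, because the numerator counts executions of the curator.

\begin{theorem}\label{thm:cert}
Suppose that $\cQ$ has an $(\eps,\delta)$-private, $\alpha$-accurate protocol satisfying \eqref{eq:standing}, with a curator of size $t$. Let $\mu$ be any distribution on $\cX$, and let $m\ge5000\lceil2e^\eps n^2\rceil$. Then there is a nondeterministic circuit on $\cX^m$, of size $\widetilde O(md\,(t+nmd))$, such that:
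\begin{enumerate}
\item it accepts $P\sim\mu^m$ with probability at least $0.99$;
\item every $P$ that it accepts has $|q(P)-q(\mu)|\le4\alpha$ for all $q\in\cQ$.
\end{enumerate}
For $\eps=O(1)$ and $m=O(n^2)$, the size is $\widetilde O(t^5)$.
\end{theorem}

\begin{proof}
Let $W$ be the number of pairs $(I,\omega)$. Let $A_P(\tau)$ be the set of pairs for which the curator, with database $P_I$ and coins $\omega$, is consistent with $\tau$. Then $|A_P(\tau)|=Wc_\tau[P]$.

If $\tau$ is regular, some unexposed $z$ has $c_\tau(z)>0$. Therefore $2^{-|\omega|}\le c_\tau(z)\le\kappa^n\bar c_\tau$, and so $W\bar c_\tau\ge((m-n)/\kappa)^n\ge4$. Choose the integer $\ell\ge0$ with
\[
4\le W\bar c_\tau/2^\ell<8 .
\]
Note that $\ell$ depends on $\tau$ but not on $P$.

Consider the following random test. Draw $\tau\sim p$, and fail if it is not regular. Otherwise draw a pairwise independent hash function $\varphi$ from pairs $(I,\omega)$ to $\{0,1\}^\ell$. The population $P$ passes if $\varphi$ has a zero in $A_P(\tau)$.

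Given a regular $\tau$, the number $Y$ of such zeros has mean between $4\rho_P(\tau)$ and $8\rho_P(\tau)$. Pairwise independence gives $\E Y^2\le(\E Y)^2+\E Y$, so
\[
\frac{\E Y}{1+\E Y}\le\Pr[Y>0]\le\min\{1,\E Y\}.
\]
A population satisfying the conclusion of Lemma~\ref{lem:complete} therefore passes with probability at least $0.9\cdot\frac23=0.6$. One satisfying the hypothesis of Lemma~\ref{lem:sound} passes with probability at most $0.18$.

Draw $10md$ independent tests, and accept if at least $40\%$ of them pass. By Hoeffding's inequality, a population of either kind is misclassified with probability at most $e^{-0.8md}<2^{-md}$. There are $2^{md}$ populations, so some choice of tests misclassifies none. Build that choice into the circuit.

For each test, the circuit guesses $(I,\omega)$. It checks that the indices are valid and distinct, extracts $P_I$, runs the curator against $\tau$, and evaluates $\varphi$. We take $\varphi$ to be an affine map over $\mathbb F_2$ with a Toeplitz matrix, which can be evaluated in nearly linear size. Each test then costs $\widetilde O(t+nmd)$ gates. The last claim follows from $t\ge nd$.
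\end{proof}

\section{Case study: Marginals}

For a set $A\subseteq[d]$, the \emph{marginal} $q_A(x)=\prod_{i\in A}x_i$ asks whether all attributes in $A$ are on. Here we consider all $2^d$ marginals. Without limits on computation, $\mathrm{poly}(d,1/\alpha)$ records suffice to answer them \cite{BLR13}.

\subsection*{The refutation problem}

A random $K$-CNF on $N$ variables has independent clauses, each with $K$ distinct random variables and uniform signs. A nondeterministic circuit \emph{refutes} this distribution if it accepts a random formula with probability at least $1/2$, and accepts no satisfiable formula.

\begin{hypothesis}\label{hyp:sat}
For every integer $c\ge2$, there is a $K$ for which no polynomial-size family of nondeterministic circuits refutes random $K$-CNFs with $N^c$ clauses for all large $N$.
\end{hypothesis}

This is the nondeterministic, nonuniform form of the assumption in \cite{DS16}, which builds on that of Feige \cite{Feige02}. It is unproved, and stronger than its deterministic form. Nondeterminism is known to help somewhat \cite{FKO06,GKM22}, but those certificates still need $N^{K/2-O(1)}$ clauses. Polynomial-time sum-of-squares refutation needs $N^{K/2-o(1)}$ clauses \cite{KMOW17}. The hypothesis asks only that the exponent grow with $K$.

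\subsection*{Clauses as records}

\begin{theorem}\label{thm:marginals}
Let $c\ge1$ be an integer. Suppose that for every fixed $\alpha>0$ and all large $d$, the class of all marginals has a $(1,\delta)$-private, $\alpha$-accurate protocol satisfying \eqref{eq:standing}, with a curator of size $O_\alpha(d^c)$. Then for every $K$, polynomial-size nondeterministic circuits refute random $K$-CNFs with $N^{2c+1}$ clauses.

In particular, under Hypothesis~\ref{hyp:sat}, no such protocol has a curator running in time $\mathrm{poly}(d,1/\alpha)$.
\end{theorem}

\begin{proof}
Fix $K$, and take $\alpha=2^{-K}/5$ and $d=2N$. Use one attribute for each literal. Encode a clause as the record that is $0$ on the literals of the clause and $1$ elsewhere. Let $\mu$ be the law of the encoding of a random clause.

For an assignment, let $A$ be the set of literals that it makes true. Then $q_A$ equals $1$ on a clause exactly when the assignment falsifies it. So $q_A(\mu)=2^{-K}>4\alpha$, while $q_A(P)=0$ if $P$ encodes a formula that the assignment satisfies.

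Since $n\le t=O_K(N^c)$, Theorem~\ref{thm:cert} applies with $m=N^{2c+1}$ for large $N$. Its circuit accepts most random formulas and no satisfiable one.
\end{proof}

\section{Case study: Parity queries}

We turn to workloads of polynomial size, where the question is the exponent. The \emph{$w$-wise parities} ask whether an even number of attributes in $A$ are on, for $1\le|A|\le w$. The \emph{$w$-way marginals} are the $q_A$ for the same sets $A$. For fixed $w$, both classes have $\Theta(d^w)$ queries, and at fixed error and privacy the curator of \dq{} takes time $d^{w+O(1)}$.

Call a matrix $P\in\{0,1\}^{m\times d}$ \emph{$w$-balanced} if every $w$-wise parity $q$ has $|q(P)-\frac12|\le\frac14$.

\begin{hypothesis}\label{hyp:parity}
There is a $c>0$ such that the following holds for every fixed $w$, all large $d$, and every $m$. A nondeterministic circuit that accepts at least half of all $m\times d$ matrices, and accepts only $w$-balanced ones, has size at least $d^{cw}$.
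\end{hypothesis}

This is a nondeterministic refutation version of learning sparse parities with constant noise, and it too is unproved. The algorithms we know for the learning problem, such as Valiant's \cite{Valiant15}, take time $d^{\Omega(w)}$.

\begin{theorem}\label{thm:parity}
Assume Hypothesis~\ref{hyp:parity}. Fix $w$ and let $d$ be large. Consider a $(1,\delta)$-private, $\alpha$-accurate protocol satisfying \eqref{eq:standing}, either for $w$-wise parities with $\alpha=1/16$, or for $w$-way marginals with $\alpha=3^{-w}/8$. Then its curator has size at least $d^{cw/6}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:cert} with $\mu$ uniform and $m=O(n^2)$. For parities, an accepted matrix is $w$-balanced because $4\alpha=1/4$. For marginals, use the expansion
\[
\prod_{i\in A}(1-2x_i)=\sum_{B\subseteq A}(-2)^{|B|}q_B(x).
\]
For nonempty $A$, the left side has mean $0$ under $\mu$. The absolute values of the coefficients sum to at most $3^w$. So on an accepted matrix, the average of the left side has absolute value at most $3^w\cdot4\alpha=1/2$, and the matrix is again $w$-balanced. In both cases $\widetilde O(t^5)\ge d^{cw}$.
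\end{proof}

\begin{remark}
For workloads given by circuits, a generic assumption suffices. Consider the queries $q_\Gamma(u,y)=\one[\Gamma(u)=y]$, where $\Gamma$ ranges over circuits of size $b$ on $\ell$ inputs. Suppose that they have protocols satisfying \eqref{eq:standing} with $\eps=1$, $\alpha=1/10$ and curators of size $(b\ell)^c$.

Take $b=\lfloor2^{\ell/(5c)}\rfloor$, so that Theorem~\ref{thm:cert} applies with $m^2=o(2^\ell)$. For random points $u_1,\dots,u_m$ and a random function $f$, the population $(u_i,f(u_i))_i$ is within distance $o(1)$ of uniform. We can therefore fix the $u_i$ so that the circuit accepts at least half of all $f$. It rejects every $f$ with a circuit of size $b$, since the corresponding query has value $1$ and mean $1/2$. This is an $\mathsf{NP}/\mathrm{poly}$-natural property against exponential-size circuits, which Rudich \cite{Rudich97} conjectured not to exist.
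\end{remark}

\section{Discussion and conclusion}

\dq{} showed that a solver which sees only private messages can relieve the curator of the search over records. Our results show that the search over queries behaves differently. For large black-box workloads in high dimensions, the number of evaluations left to the curator is $k/\alpha^2$ up to a logarithmic factor. For marginals and parities, a much faster curator would produce certificates far beyond those now known.

Three limits of these results suggest further work. First, we require the solver's view to be differentially private in the statistical sense. Our proofs do not cover encrypted computation, or algorithms such as those of \cite{NRW19} that show sensitive data to the solver and protect only the final output. Second, our bounds for explicit classes are conditional, and they take effect only as the width grows. They do not determine the curator's time for three-way marginals. Finally, a factor of $\log(k/\delta)$ separates Theorems~\ref{thm:bb} and~\ref{thm:lazy}.

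\end{document}
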